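# Logarithmic or Square-Root Regret: A Dichotomy for Learning $\mathcal H_\infty$ State Feedback on Almost Every Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast an optimal $\mathcal H_\infty$ state-feedback gain of an unknown linear discrete-time system can be learned from one closed-loop trajectory. The noise is Gaussian and enters every state, and the weights are positive definite. Regret is the cumulative excess $\mathcal H_\infty$ norm of the applied gains, capped at one per step. The rate depends on whether advance knowledge of the disturbance would lower the optimal $\mathcal H_\infty$ level, and both cases occur on open sets of plants. For almost every plant on which such preview would help, no learner with bounded signal power has regret $o(\sqrt T)$. For almost every other plant, the corresponding limit is $\log T$. Given a stabilizing gain and persistent probing noise, one algorithm based on semidefinite programming attains both orders without knowing which case holds. When probing energy is added to the regret, a variant attains $O(\sqrt T\log T)$ almost surely on every plant stabilized by the given gain. In state dimension at least three, this variant retains $O(\log T)$ on almost every such plant of the second kind, because it can explore among optimal gains.

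## 1 Introduction

Semidefinite programming (SDP) lets online policy learning address specifications other than the linear quadratic regulator (LQR). Wang, Zhao and Dörfler [1] track a data-driven SDP by primal-dual iterations, and they assess the method on $\mathcal H_\infty$ control through the optimality gap and regret of the learned gains. Their local bound, which concerns the SDP objective, has a statistical term of order $t^{-1/2}$. For LQR the policy gap is known to be much smaller, of order $t^{-1}$. This raises the question of the true learning rate for $\mathcal H_\infty$ control, whose objective is nonsmooth and whose optimal gain need not be unique.

We show that there are two rates, and that a classical system-theoretic property decides between them.

### 1.1 Literature review

For LQR, certainty equivalence loses only the square of the model error [2]. Exploration nevertheless makes the regret of order $\sqrt T$ when both system matrices are unknown [3]. Logarithmic or polylogarithmic rates are known under prior structural knowledge [4, 5] and for singular input penalties [6]. The results in [5, 6] require the optimal gain to be identifiable from data generated by that gain. Our logarithmic rate has a different source, a continuum of optimal gains, and it holds with both matrices unknown and positive definite weights.

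Analyses of identification followed by robust synthesis give suboptimality bounds that are linear in the model error [7, 8]. For zero-sum linear quadratic games, [9] obtains square-root regret at a fixed disturbance weight with a positive solvability margin. These works and [1] give upper bounds. We are not aware of matching upper and lower bounds for learning state feedback at the optimal $\mathcal H_\infty$ level.

The distinction between our two classes of plants is classical. The optimal two-block $\mathcal H_\infty$ level has a spectral description [10]. Hassibi and Kailath [11] express the causal and noncausal levels through semi-infinite and doubly infinite operators, and single out the case in which they agree. Plants whose optimum is set by one frequency are studied in [12]. Lemma 1 below is a version of these results and of the controller parameterizations in [13, 14]. We prove it to fix the form that we need.

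We also borrow probing on demand from [15], a fallback gain from [4, 16], and the least-squares and log-determinant estimates from [17]. Lower bounds that hold for almost every parameter follow the tradition of [18, 19].

### 1.2 Contributions

The table gives the optimal orders for almost every plant of each class. Upper bounds assume a known stabilizing gain, and lower bounds assume bounded signal power. Theorems 2 and 3 give the precise probabilistic statements.

| | Preview helps | Preview does not help |
|---|---|---|
| Optimality gap, probing not charged | $t^{-1/2}$ | $t^{-1}$ |
| Regret, probing not charged | $\sqrt T$ | $\log T$ |
| Regret plus probing energy | between $\sqrt T$ and $\sqrt T\log T$ | $\log T$, for at least three states |

- We prove a global perturbation bound for every certainty-equivalent $\mathcal H_\infty$ gain. Only the error in the closed-loop matrix enters at first order.
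- We show that a linear loss is unavoidable near every plant on which preview helps. Near almost every other plant, a quadratic loss is attainable and unavoidable.
- We give one algorithm, with two probing modes, that attains the upper bounds in the table. The lower bounds apply to all causal learners.
- We show that the SDP regularity assumption of [1] fails for $\mathcal H_\infty$ control on a nonempty open set of plants, in every state dimension at least three.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 contains the main results, and Section 5 gives examples. The Appendix contains the proofs.

### 1.3 Notation

We write $|v|$ for the Euclidean norm and $|v|_X^2=v^*Xv$. The symbol $\|\cdot\|$ is the spectral norm of a matrix or the $\ell^2$ norm of a sequence, and $\dagger$ is the pseudoinverse. For $K\in\mathbb R^{m\times n}$ let
$$E_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad K^\perp=[-K\ \ I],$$
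so that $K^\perp E_K=0$. Positive constants $c,C$ may change between occurrences. "Almost every plant" refers to Lebesgue measure, and $O_p$ denotes order in probability.

## 2 Problem Formulation

Let the plant be
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta\varphi_t+w_t,\qquad \theta=[A\ \ B],\quad \varphi_t=\begin{bmatrix}x_t\\u_t\end{bmatrix}, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, a fixed $x_0$, and independent $w_t\sim\mathcal N(0,I)$. The unknown $\theta$ belongs to the set $\Theta\subset\mathbb R^d$ of stabilizable plants, where $d=n(n+m)$.

Fix $Q\succ0$ and $R\succ0$, and put $W=\operatorname{diag}(Q,R)$ and $G=BR^{-1}B^\top$. As in the $\mathcal H_\infty$ program of [1], the cost of a gain is
$$J(K;\theta)=\sup_\omega\big\|W^{1/2}E_K(e^{i\omega}I-A-BK)^{-1}\big\|$$
if $A+BK$ is Schur stable, and $+\infty$ otherwise. Define
$$\gamma^*(\theta)=\inf_KJ(K;\theta),\qquad \operatorname{gap}(K;\theta)=J(K;\theta)-\gamma^*(\theta).$$

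A *learner* applies $u_t=K_tx_t+e_t$. Here $K_t$ and $e_t$ are measurable functions of $x_0,\dots,x_t$ and of an independent random seed, and the rule does not depend on $\theta$. We consider
$$\operatorname{Reg}_T=\sum_{t=1}^T\min\{\operatorname{gap}(K_t;\theta),1\},\qquad \operatorname{Reg}^+_T=\operatorname{Reg}_T+\sum_{t=1}^T|e_t|^2 .$$
The first is the cumulative form of the regret plotted in [1], where infinite values are also capped. The second charges for probing as well.

Arbitrarily large signals would make identification arbitrarily fast. We therefore use the *bounded-power events*
$$\mathcal B_M=\Big\{\sum_{k<t}|\varphi_k|^2\le Mt\ \text{ for all }t\ge1\Big\},\qquad \mathcal B=\bigcup_{M\ge1}\mathcal B_M .$$

**Problem 1.** Determine the smallest orders of the gap and regret that are compatible with bounded power, and find a learner that attains them.

### 2.1 Two Classes of Plants

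A controller that knows the whole disturbance in advance can solve a least-norm problem at each frequency. Its optimal level $\gamma_{\rm nc}\le\gamma^*$ is given by
$$\gamma_{\rm nc}(\theta)^{-2}=g_{\rm nc}(\theta):=\min_\omega\lambda_{\min}\big((e^{i\omega}I-A)Q^{-1}(e^{i\omega}I-A)^*+G\big). \tag{2}$$

**Definition 1.** Preview helps on $\Theta_>=\{\theta\in\Theta:\gamma^*>\gamma_{\rm nc}\}$. It does not help on $\Theta_==\{\theta\in\Theta:\gamma^*=\gamma_{\rm nc}\}$.

Both sets have nonempty interior for all $n,m,Q,R$; see Proposition 1.

### 2.2 A Reduced SDP

Define the quadratic form $\psi_\theta(p,p')=|p-A^\top p'|_{Q^{-1}}^2+|p'|_G^2$, and consider
$$\max_{g\in\mathbb R,\ Z\succeq0}\ g\quad\text{subject to}\quad \psi_\theta(p,p')+|p'|_Z^2-|p|_Z^2-g|p|^2\ge0\quad\forall p,p'\in\mathbb R^n. \tag{3}$$
The constraint is a linear matrix inequality of size $2n$. For a feasible pair with $g>0$, put
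$$X=Z+gI,\quad H=Z+G,\quad N=X^{-1}-Q-A^\top H^\dagger A,\quad K_c=-R^{-1}B^\top H^\dagger A .$$
Let $L=(R+B^\top Z^{-1}B)^{-1}$ if $Z\succ0$, and $L=0$ otherwise.

**Lemma 1 (Optimal Gains).** Let $\theta\in\Theta$. The value of (3) is attained and equals $g^*(\theta):=\gamma^*(\theta)^{-2}$. Every feasible pair with $g>0$ satisfies $N\succeq0$ and $Q\preceq X^{-1}\preceq g^{-1}I$. If $u=K_cx+v$ and $x_+=Ax+Bu+w$, then
$$|x_+|^2_{X^{-1}}+|\varphi|_W^2\le|x|^2_{X^{-1}}-|x|_N^2+|v|_{L^{-1}}^2+g^{-1}|w|^2. \tag{4}$$
When $Z$ is singular, (4) is asserted for $v=0$, with the $v$-term omitted.

For each $\theta\in\Theta$, choose $Z(\theta)$ in the relative interior of the set of optimal $Z$, by any fixed semialgebraic rule. The analytic center is one such rule. With the corresponding matrices, define
$$K(\theta;\Xi)=K_c+L^{1/2}\,\Xi\,N^{1/2},\qquad \Xi\in\mathbb R^{m\times n}. \tag{5}$$
By (4), every gain (5) with $\|\Xi\|\le1$ is optimal for $\theta$.

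## 3 Learning Among Optimal Gains

Let $K^{\rm s}$ be a known stabilizing gain. The least-squares estimate is
$$\hat\theta_t=\Big(\sum_{k<t}x_{k+1}\varphi_k^\top\Big)V_t^{-1},\qquad V_t=I+\sum_{k<t}\varphi_k\varphi_k^\top .$$

**Algorithm 1.** Apply $u_0=K^{\rm s}x_0$ and set $\bar V_1=0$. For $t=1,2,\dots$:

1. *Model.* Let $\tau=\tau(t)$ be the largest perfect square smaller than $t$. When $\tau$ changes, solve (3) for $\hat\theta_\tau$ if $\hat\theta_\tau\in\Theta$.
2. *Gain.* Draw $\Xi_t$ with independent equiprobable entries $\pm1/(2\sqrt{mn})$, and set $K_t=K(\hat\theta_\tau;\Xi_t)$.
3. *Safeguard.* Use $K_t=K^{\rm s}$ instead if $\hat\theta_\tau\notin\Theta$, if $\|K(\hat\theta_\tau;\Xi_t)\|>\log t$, or if $|x_s|>s$ for some $s\in[t/2,t)$.
4. *Probing.* In the *persistent* mode set $\sigma_t=1$. In the *economical* mode set $\sigma_t=1$ if $\lambda_{\min}(\bar V_t)<\sqrt t$, and $\sigma_t=0$ otherwise.
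5. *Input.* Apply $u_t=K_tx_t+\sigma_t\nu_t$ with independent $\nu_t\sim\mathcal N(0,I)$. Set
$$\Sigma_t=E_{K_t}E_{K_t}^\top+\operatorname{diag}(0,\sigma_tI),\qquad \bar V_{t+1}=\bar V_t+\Sigma_t .$$

**Step 1** requires at most $\lceil\sqrt T\rceil$ SDP solutions up to time $T$, which we take to be exact.

**Step 2** randomizes among gains that are all optimal for the current model. Since $\|\Xi_t\|\le1/2$, part of the slack $N$ in (4) remains available to absorb model error.

**Step 4**, in the economical mode, adds noise only when this randomization has supplied too little excitation.

## 4 Convergence Analysis

We first show that the structure needed on $\Theta_=$ is present almost everywhere, for each fixed $Q$ and $R$.

**Lemma 2 (Regular Plants).** There is an open set $\Theta_{\rm reg}\subset\Theta_=$, with $\Theta_=\setminus\Theta_{\rm reg}$ of measure zero, on which:

1. $g^*$, $K_c$, $L^{1/2}$ and $N^{1/2}$ are $C^2$ functions of $\theta$;
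2. $Z(\theta)\succ0$, and hence $L\succ0$;
3. $N\ne0$, provided $n\ge3$.

### 4.1 Sensitivity to Model Error

**Theorem 1.** (a) Let $\theta,\hat\theta\in\Theta$, and let $K$ be any optimal gain for $\hat\theta$. Then
$$\frac1{\gamma^*(\theta)}-\frac1{J(K;\theta)}\le2\big\|(\theta-\hat\theta)E_KQ^{-1/2}\big\|+\frac{\gamma^*(\hat\theta)}2\big\|(\theta-\hat\theta)W^{-1/2}\big\|^2. \tag{6}$$

(b) Let $\theta\in\Theta_{\rm reg}$. There is $C$ such that, for all $\hat\theta$ near $\theta$ and all $\|\Xi\|\le1/2$,
$$\operatorname{gap}(K(\hat\theta;\Xi);\theta)\le C\|\hat\theta-\theta\|^2 .$$

The linear term in (6) is the error in $A+BK$, which is revealed by running $K$. Errors invisible under $K$ enter only quadratically. This is why the nonsmooth objective still admits square-root regret, up to a logarithm, when probing is charged.

The next lemma is a converse. It bounds the size of the set of plants for which one gain is nearly optimal. Put $\alpha=1$ on $\Theta_>$ and $\alpha=2$ on $\Theta_{\rm reg}$.

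**Lemma 3 (Width of Near-Optimality).** Every $\theta_0\in\Theta_>\cup\Theta_{\rm reg}$ is the center of a ball $\mathcal U$, with constants $C,s_0>0$, having the following property. For every gain $K$ there is a direction such that, for all $s\le s_0$, each line in that direction meets
$$\{\theta\in\mathcal U:\operatorname{gap}(K;\theta)\le s^\alpha\}$$
in a set of diameter at most $Cs$.

On $\Theta_>$, the worst disturbance is square summable and has energy in every frequency band. The proof finds a perturbation of $A$ that changes its amplification at frequency $\omega$ in proportion to $\cos\omega$. Either sign of this perturbation then raises the peak at first order.

### 4.2 Upper Bounds

**Theorem 2.** Let $K^{\rm s}$ stabilize $\theta$, and run Algorithm 1. In either mode, almost surely, the safeguard acts only finitely often and $\mathcal B$ occurs.

(a) In the persistent mode,
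$$\operatorname{gap}(K_t;\theta)=O_p(t^{-1/2}),\qquad \operatorname{Reg}_T=O_p(\sqrt T).$$
If $\theta\in\Theta_{\rm reg}$, then $\operatorname{gap}(K_t;\theta)=O_p(t^{-1})$, and $\operatorname{Reg}_T=O(\log T)$ almost surely.

(b) In the economical mode, $\operatorname{Reg}_T^+=O(\sqrt T\log T)$ almost surely. If $\theta\in\Theta_{\rm reg}$ and $n\ge3$, then almost surely probing stops after finitely many steps and
$$\operatorname{Reg}_T^+=O(\log T).$$

The implied constants may depend on the plant and, in the almost sure statements, on the sample path.

### 4.3 Lower Bounds

**Theorem 3.** Fix any learner.

(a) For almost every $\theta\in\Theta$, almost surely on $\mathcal B$,
$$\limsup_{T\to\infty}\frac{\operatorname{Reg}_T}{\sqrt T}>0\ \ \text{ if }\theta\in\Theta_>,\qquad \limsup_{T\to\infty}\frac{\operatorname{Reg}_T}{\log T}>0\ \ \text{ if }\theta\in\Theta_= .$$

(b) Every $\theta_0\in\Theta_>\cup\Theta_{\rm reg}$ is the center of a cube with the following property. If $\theta$ is drawn uniformly from the cube, then for all $M,t,T\ge1$ and $0<\delta\le\delta_0$,
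$$\mathbb P\big(\operatorname{gap}(K_t;\theta)\le\delta^\alpha t^{-\alpha/2},\ \mathcal B_M\big)\le C_M\sqrt\delta, \tag{7}$$
$$\mathbb P\Big(\operatorname{Reg}_T\le\tfrac12\delta^\alpha\sum_{t=1}^Tt^{-\alpha/2},\ \mathcal B_M\Big)\le2C_M\sqrt\delta. \tag{8}$$
The cube and the constants $\delta_0,C_M$ do not depend on the learner.

These bounds allow free probing, so they also apply to $\operatorname{Reg}_T^+$. Part (a) holds at almost every fixed plant, and can therefore be compared with Theorem 2 plant by plant.

### 4.4 Consequence for Primal-Dual Tracking

Assumption 3 of [1] requires primal and dual nondegeneracy of the noiseless SDP. This property is generic among unstructured SDPs [20], but control SDPs form a structured family.

**Corollary 1.** Let $n\ge3$. For every $\theta\in\Theta_{\rm reg}$, the $\mathcal H_\infty$ SDP of [1], taken with non-strict inequality, has more than one optimal solution. Assumption 3 of [1] therefore fails on this nonempty open set.

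Thus, for $n\ge3$, almost every $\mathcal H_\infty$ plant covered by the analysis of [1] lies in $\Theta_>$, where the policy gap cannot improve on the order $t^{-1/2}$. The nonuniqueness that this assumption excludes is what Algorithm 1 uses to explore.

## 5 Examples

**Proposition 1.** Let $\theta\in\Theta$.

(a) If $\sigma_{\min}(A)>2$, or if $\lambda_{\min}(G)>\lambda_{\min}(Q^{-1})$, then $\theta\in\Theta_>$.

(b) If $A$ is Schur stable and $G\preceq g_{\rm nc}AA^\top$, then $\theta\in\Theta_=$. In particular, $\Theta_=$ contains a neighborhood of $[A\ \ 0]$ for every invertible Schur stable $A$.

Strongly unstable plants and cheaply, fully actuated plants therefore lie in the slow class. Weakly actuated stable plants with invertible $A$ lie in the fast class.

**Example 1 (Scalar Plant).** Let $\theta=[a\ \ b]$ and $Q=R=1$, so that $g_{\rm nc}=(1-|a|)^2+b^2$. Take $a\ge0$; the other case is symmetric. At $g=g_{\rm nc}$ the form in (3) vanishes on the line $p=p'$. It is nonnegative exactly when it equals $a(p-p')^2$, that is, when $Z=a-a^2-b^2$. Hence
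$$\Theta_==\{\theta\in\Theta:\ b^2\le|a|(1-|a|)\}.$$

## 6 Conclusion

For almost every plant in our setting, the value of disturbance preview determines the rate of $\mathcal H_\infty$ policy learning. Given a stabilizing gain and under bounded power, the optimal regret has order $\sqrt T$ when preview helps and $\log T$ when it does not. With at least three states, the logarithmic rate persists when probing is charged.

For charged regret, we have not closed the logarithmic factor on $\Theta_>$ or determined the rate on $\Theta_=$ for $n\le2$. It also remains open whether one primal-dual iteration per sample attains the fast rate.

## Appendix

### A.1 Proof of Lemma 1

For a square-summable sequence $p=(p_k)_{k\ge0}$ in $\mathbb R^n$, define
$$(\mathcal C_\theta p)_k=W^{-1/2}\Big(\begin{bmatrix}p_k\\0\end{bmatrix}-\theta^\top p_{k+1}\Big).$$
Then $\|\mathcal C_\theta p\|^2=\sum_{k\ge0}\psi_\theta(p_k,p_{k+1})$. Let $\bar g=\inf_{\|p\|=1}\|\mathcal C_\theta p\|^2$.

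*A lower bound on $\bar g$.* Let $K$ be stabilizing. Drive the closed loop by $p$:
$$\varphi_{-1}=0,\qquad x_k=\theta\varphi_{k-1}+p_k,\qquad \varphi_k=E_Kx_k,\qquad y_k=W^{1/2}\varphi_k. \tag{9}$$
Then $\|y\|\le J(K;\theta)\|p\|$, and $\langle\mathcal C_\theta p,y\rangle=\sum_kp_k^\top(x_k-\theta\varphi_{k-1})$. If $\Pi_K$ is the orthogonal projector onto the range of $W^{1/2}E_K$, we obtain
$$\langle\mathcal C_\theta p,y\rangle=\|p\|^2,\qquad \|\Pi_K\mathcal C_\theta p\|\ge\|p\|/J(K;\theta). \tag{10}$$
Thus $\bar g\ge(\gamma^*)^{-2}>0$.

*Feasibility of $\bar g$.* Define $Z_+\succeq0$ by
$$|v|_{Z_+}^2=\inf\{\|\mathcal C_\theta p\|^2-\bar g\|p\|^2:\ p_0=v\}.$$
This is a quadratic form, being a partial infimum of a nonnegative quadratic form. Splitting off the first term gives
$$|v|^2_{Z_++\bar gI}=\inf_{p'}\{\psi_\theta(v,p')+|p'|_{Z_+}^2\}. \tag{11}$$
Hence $(\bar g,Z_+)$ is feasible.

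*Dissipation.* Let $(g,Z)$ be feasible with $g>0$. If $Hp'=0$, taking $p=A^\top p'$ in (3) gives $A^\top p'=0$. Therefore $\operatorname{range}A\subset\operatorname{range}H$.

Put $P=Q+A^\top H^\dagger A$ and $h=H^\dagger Ax$. For $p=Px$, the convex function $p'\mapsto\psi_\theta(p,p')+|p'|_Z^2$ has gradient $-2Ax+2Hh=0$ at $p'=h$. Consequently
$$\min_{p'}\{\psi_\theta(p,p')+|p'|_Z^2\}=|p|_{P^{-1}}^2,\quad\text{attained at }p'=H^\dagger AP^{-1}p. \tag{12}$$
Feasibility gives $P\preceq X^{-1}$. This proves $N\succeq0$ and the bounds on $X^{-1}$.

Next, $RK_cx=-B^\top h$ and $Ax+BK_cx=Zh$. Put $h'=h+Z^{-1}Bv$, or $h'=h$ if $Z$ is singular. Then $x_+=Zh'+w$, and Cauchy–Schwarz gives
$$|Zh'+w|_{X^{-1}}^2\le|h'|_Z^2+g^{-1}|w|^2 .$$
Expanding, the cross terms cancel in
$$|x|_Q^2+|u|_R^2+|h'|_Z^2=|x|_P^2+|v|_{L^{-1}}^2 .$$
The last two relations give (4). With $v=0$, (4) shows that $K_c$ is stabilizing and $J(K_c;\theta)\le g^{-1/2}$. Hence every feasible $g$ is at most $(\gamma^*)^{-2}\le\bar g$, which completes the proof. ∎

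We record some facts for later use. The proof shows that
$$g^*(\theta)=\inf_{\|p\|=1}\|\mathcal C_\theta p\|^2, \tag{13}$$
so $g^*$ is continuous. Summing (3) along a sequence shows that $Z_+\succeq Z$ for every optimal $Z$.

For complex $p$, the quantity $\psi_\theta(p,e^{i\omega}p)$ is the Hermitian form of the matrix in (2). Thus (3) gives $g^*\le g_{\rm nc}$. Parseval's identity gives, for two-sided square-summable sequences,
$$\sum_{k\in\mathbb Z}\psi_\theta(p_k,p_{k+1})\ge g_{\rm nc}\sum_{k\in\mathbb Z}|p_k|^2. \tag{14}$$

Finally, the impulse response and the small-gain theorem give, respectively,
$$J(K;\theta)^2\ge\|Q+K^\top RK\|,\qquad \frac1{J(K;\theta')}\ge\frac1{J(K;\theta)}-\|(\theta'-\theta)E_KQ^{-1/2}\|. \tag{15}$$

### A.2 Proof of Lemma 2

We use the following facts about semialgebraic sets and maps [21, 22].

- Taking images does not increase dimension.
- The dimension of a set is at most that of a projection plus the largest fiber dimension.
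- A nonempty set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.
- A map on a subset of $\mathbb R^d$ is $C^2$ on an open set whose complement in the domain has dimension less than $d$.

Sets of dimension less than $d$ have measure zero. The set $\Theta_=$ and the functions in item 1 are semialgebraic. It therefore suffices to show that the plants in $\Theta_=$ violating item 2 or 3 lie in a semialgebraic set of dimension less than $d$. We may assume that $A$ is invertible.

*A parameterization.* Take $(g,Z)=(g^*,Z_+)$. Then $H\succ0$, and (11)–(12) give $X^{-1}-Q=A^\top H^{-1}A\succ0$. Thus
$$A=H^{1/2}U(X^{-1}-Q)^{1/2}$$
for an orthogonal $U$. So $\theta$ is the image, under a semialgebraic map, of a point of
$$\mathcal P=\{(g,Z,B,U):\ g>0,\ Z\succeq0,\ Z+gI\prec Q^{-1},\ Z+G\succ0,\ U\in O(n)\}.$$
This set has dimension $1+\frac{n(n+1)}2+nm+\frac{n(n-1)}2=d+1$.

By (11)–(12), the form in (3) equals
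$$|p'-Fp|_{H_1}^2,\qquad F=H^{-1}AX,\quad H_1=AQ^{-1}A^\top+H\succ0. \tag{16}$$
Take $p'=e^{i\omega}p$, with $(\omega,p)$ attaining (2). Since $g^*=g_{\rm nc}$, we find that $F$ has an eigenvalue on the unit circle. Moreover, $F$ is similar to $UY$, where
$$Y=(X^{-1}-Q)^{1/2}XH^{-1/2}$$
depends only on $(g,Z,B)$.

The path $s\mapsto(g,s^2Z,sB,U)$, $0<s\le1$, stays in $\mathcal P$. Along it $Y$ is analytic in $s$. As $s\to0$, we have $X\to gI\prec Q^{-1}$, while $H$ is scaled by $s^2$. Hence
$$\sigma_{\min}(Y)\to\infty\quad\text{as }s\to0. \tag{17}$$

*Item 2.* Let $\mathcal P_0\subset\mathcal P$ be the set where $Z$ is singular, so that $\dim\mathcal P_0\le d$. An eigenvalue of $UY$ on the unit circle forces
$$f:=\det\big(I-(UY)\otimes(UY)\big)=0 .$$
The path preserves $\mathcal P_0$, and by (17) the analytic function $f$ is not identically zero along it. Every zero of $f$ in $\mathcal P_0$ is therefore a limit of points of $\mathcal P_0\cap\{f\ne0\}$. These zeros have dimension less than $d$.

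Outside their image, $Z_+\succ0$. A relative interior point of the optimal set is a proper convex combination of $Z_+$ and another optimal point. Hence $Z(\theta)\succ0$.

*Item 3.* Suppose $Z_+\succ0$ and $\xi^*F=\lambda\xi^*$, with $\xi\ne0$ and $|\lambda|\ne1$. Let $\varsigma=\operatorname{sign}(|\lambda|^2-1)$, and replace $Z_+$ by $Z_++s\varsigma\operatorname{Re}(\xi\xi^*)$. With $r=p'-Fp$, the form (16) becomes
$$|r|_{H_1}^2+s\varsigma\big(|\lambda\xi^*p+\xi^*r|^2-|\xi^*p|^2\big)\ \ge\ \tfrac s2\big||\lambda|^2-1\big|\,|\xi^*p|^2$$
for small $s>0$. This is an optimal solution for which the minimum of the form over $p'$ is not identically zero. That minimum is concave in $Z$ and nonnegative on the optimal set, so it is not identically zero at $Z(\theta)$ either. By (12), this means $N\ne0$.

It remains to bound the dimension of the set where all eigenvalues of $UY$ have modulus one. There $UY$ and its inverse have the same trace, and so
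$$|\det Y|=1,\qquad \operatorname{tr}\big(U(Y-Y^{-\top})\big)=0 .$$
By (17) and the preceding limit argument, the first condition lowers the dimension of the triples $(g,Z,B)$ by at least one.

If $Y$ is not orthogonal, the second condition is a nontrivial linear equation in $U$. For $n\ge3$, each component of $O(n)$ is a connected analytic manifold that spans $\mathbb R^{n\times n}$. The equation therefore lowers the fiber dimension by at least one, and the total is at most $d-1$.

If $Y$ is orthogonal, then $X-XQX=H$, that is, $XQX=gI-G$. This determines $X\succ0$ from $(g,B)$. The total dimension is then at most $1+nm+\frac{n(n-1)}2<d$. ∎

### A.3 Proof of Theorem 1

(a) Put $\Delta=\theta-\hat\theta$, $r=1/\gamma^*(\hat\theta)$, $a=\|\Delta E_KQ^{-1/2}\|$ and $b=\|\Delta W^{-1/2}\|$. By (13), there are unit sequences $p^j$ with $\|\mathcal C_{\hat\theta}p^j\|\to r$. Since $K$ is optimal for $\hat\theta$, (10) gives $\|\Pi_K\mathcal C_{\hat\theta}p^j\|\ge r$. Hence $(I-\Pi_K)\mathcal C_{\hat\theta}p^j\to0$.

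We have $(\mathcal C_\theta p-\mathcal C_{\hat\theta}p)_k=-W^{-1/2}\Delta^\top p_{k+1}$, and
$$\|\Delta W^{-1/2}\Pi_K\|=\|\Delta E_K(E_K^\top WE_K)^{-1/2}\|\le a .$$
Splitting $\mathcal C_\theta p^j$ along $\Pi_K$ and $I-\Pi_K$ gives $g^*(\theta)\le(r+a)^2+b^2$. Therefore
$$1/\gamma^*(\theta)\le r+a+b^2/(2r).$$
By (15), $1/J(K;\theta)\ge r-a$. Subtracting proves (6).

(b) By Lemma 2, $K(\hat\theta;\Xi)=K(\theta;\Xi)+D$ with $\|D\|\le C\|\hat\theta-\theta\|$. Apply (4) at $\theta$ with $v=L^{1/2}\Xi N^{1/2}x+Dx$. Since $L\succ0$,
$$|v|_{L^{-1}}^2\le\tfrac12|x|_N^2+C\|D\|^2|\varphi|_W^2 .$$
Thus
$$|x_+|_{X^{-1}}^2+(1-C\|D\|^2)|\varphi|_W^2\le|x|_{X^{-1}}^2+\gamma^*(\theta)^2|w|^2 .$$
For small $D$ the gain is stabilizing, with cost at most $\gamma^*(\theta)(1-C\|D\|^2)^{-1/2}$. ∎

### A.4 Proof of Lemma 3 on $\Theta_>$

The set $\Theta_>$ is open by continuity. For $\theta\in\Theta_>$, extending $p$ by zero in (14) gives
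$$\|\mathcal C_\theta p\|^2+\psi_\theta(0,p_0)\ge g_{\rm nc}\|p\|^2 .$$
The second form has rank at most $n$. By the min–max principle, the spectrum of $\mathcal C_\theta^*\mathcal C_\theta$ below $g_{\rm nc}$ consists of at most $n$ eigenvalues, counted with multiplicity. So $g^*(\theta)$ is an isolated eigenvalue of finite multiplicity. Call its unit eigenvectors *ground states*, and associate with each the sequence
$$\varphi^*=W^{-1/2}\mathcal C_\theta p/g^*(\theta).$$

*Step 1: the direction.* Let $(g,Z)$ be optimal for $\theta_0$, and let $p$ be a ground state of $\theta_0$. The nonnegative forms in (3), evaluated at $(p_k,p_{k+1})$, sum to $-|p_0|_Z^2$. Each therefore vanishes, and so does its gradient:
$$Q^{-1}(p_k-A^\top p_{k+1})=Xp_k .$$
The state component of $\varphi_k^*$ is thus $Xp_k/g$. With
$$\Delta=[\,gX^{-1}\ \ 0\,],$$
we obtain $\Delta\varphi_k^*=p_k$ for every ground state of $\theta_0$.

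Write $\hat p(\omega)=\sum_kp_ke^{-ik\omega}$, and integrate against $d\omega/2\pi$. Let $\mathcal I_\pm=\{\omega:\pm\cos\omega\ge1/2\}$. The transform of a nonzero one-sided square-summable sequence cannot vanish on a set of positive measure. By compactness, there is $a>0$ with $\int_{\mathcal I_\pm}|\hat p|^2\ge2a$ for all ground states of $\theta_0$.

As $\theta\to\theta_0$, ground states $p$ of $\theta$ satisfy $\|\mathcal C_{\theta_0}p\|^2\to g^*(\theta_0)$ uniformly. By the spectral gap, they approach the set of ground states of $\theta_0$. We can therefore choose $\mathcal U$ so that every ground state of every $\theta\in\mathcal U$ satisfies
$$\int_{\mathcal I_\pm}|\hat p|^2\ge a,\qquad \|\Delta\varphi^*-p\|\le\sqrt a/24. \tag{18}$$

*Step 2: two plants on a line.* Let $\theta$ and $\theta'=\theta+\varepsilon\Delta$ lie in $\mathcal U$. Shrinking $\mathcal U$, we may assume $|\varepsilon|\le1/3$. Write $\gamma,\gamma'$ for their optimal levels. Suppose $K$ has gap at most $s$ for both. Then
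$$\eta=J(K;\theta)^2-\gamma^2,\qquad \eta'=J(K;\theta')^2-\gamma'^2$$
are at most $Cs$.

Let $p$ be a ground state of $\theta$, and let $\varphi,y$ be its response (9). By (10),
$$\|y-W^{1/2}\varphi^*\|^2=\|y\|^2-\gamma^2\in[0,\eta].$$
For small $s_0$, this and (18) give $\|\Delta\varphi-p\|\le\sqrt a/12$.

Let $\mathcal I=\mathcal I_{\operatorname{sign}\varepsilon}$ and $\mu=\int_{\mathcal I}|\hat p|^2\ge a$. Since $|\hat y|^2\le(\gamma^2+\eta)|\hat p|^2$ almost everywhere,
$$\int_{\mathcal I}|\hat y|^2\ge\gamma^2-(\gamma^2+\eta)(1-\mu)\ge\gamma^2\mu-\eta. \tag{19}$$

Under $\theta'$, the same trajectory is generated by the disturbance $p_k'=p_k-\varepsilon\Delta\varphi_{k-1}$. Its transform is
$$\hat p'=(1-\varepsilon e^{-i\omega})\hat p-\varepsilon e^{-i\omega}(\Delta\hat\varphi-\hat p).$$
On $\mathcal I$ we have $|1-\varepsilon e^{-i\omega}|^2\le1-|\varepsilon|+\varepsilon^2\le(1-|\varepsilon|/3)^2$. Hence
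$$\Big(\int_{\mathcal I}|\hat p'|^2\Big)^{1/2}\le\Big(1-\frac{|\varepsilon|}3\Big)\sqrt\mu+\frac{|\varepsilon|\sqrt a}{12}\le\Big(1-\frac{|\varepsilon|}4\Big)\sqrt\mu .$$
Combine this with (19), with $|\hat y|\le J(K;\theta')|\hat p'|$, and with $J(K;\theta')^2\ge\|Q\|$. The result is
$$\gamma^2-\eta/a\le\gamma'^2+\eta'-\|Q\|\,|\varepsilon|/4 .$$
The same inequality holds with the two plants exchanged. Adding the two gives
$$\|Q\|\,|\varepsilon|/2\le(1+1/a)(\eta+\eta')\le Cs .$$
This proves the claim, with the direction $\Delta$ for every $K$. ∎

### A.5 Proof of Lemma 3 on $\Theta_{\rm reg}$

Write $g=g^*(\theta_0)$ and $\Gamma_K(\theta)=\nabla g^*(\theta)(K^\perp)^\top$. At $\theta_0$ we have $Z_+\succeq Z(\theta_0)\succ0$. By (15), gains with gap at most one near $\theta_0$ are uniformly bounded.

*Step 1: a small gap forces a small $\Gamma_K$.* For $D\in\mathbb R^{n\times m}$, the plants $\theta+DK^\perp$ all have the same closed loop under $K$. Thus
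$$g^*(\theta+DK^\perp)\ge J(K;\theta)^{-2}.$$
The left side is $C^2$ near $D=0$, with gradient $\Gamma_K(\theta)$ there and uniformly bounded first and second derivatives. Take $D=-c\,\Gamma_K(\theta)$ with a small fixed $c$. For $\theta$ near $\theta_0$ and gap at most one, this gives
$$\|\Gamma_K(\theta)\|^2\le C\big(g^*(\theta)-J(K;\theta)^{-2}\big)\le C\operatorname{gap}(K;\theta). \tag{20}$$

*Step 2: $\nabla g^*(\theta_0)\ne0$.* For $0<s<1$ we have $\psi_{s\theta_0}(p,p')=\psi_{\theta_0}(p,sp')$. Hence the pair
$$\big(g+(1-s^2)\lambda_{\min}(Z_+),\ s^2Z_+\big)$$
is feasible for $s\theta_0$. Letting $s\to1$ gives $\langle\nabla g^*(\theta_0),\theta_0\rangle\le-2\lambda_{\min}(Z_+)<0$.

Fix a unit vector $\xi$ with $\xi^\top\nabla g^*(\theta_0)\ne0$. Let $p^j$ be unit sequences approaching the infimum (13) at a plant $\theta'$ near $\theta_0$. Put
$$\kappa^2=\liminf_j\sum_{k\ge1}(\xi^\top p_k^j)^2 .$$
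For small $b\in\mathbb R^{n+m}$, the triangle inequality gives
$$\sqrt{g^*(\theta'+\xi b^\top)}\le\sqrt{g^*(\theta')}+\kappa|W^{-1/2}b| .$$
Differentiating at $b=0$ shows that, uniformly for $\theta'$ near $\theta_0$,
$$\kappa\ge c\,|\nabla g^*(\theta')^\top\xi|\ge c'>0. \tag{21}$$

*Step 3: if $K$ is optimal for $\theta_0$, then $\Gamma_K$ has nonzero derivative at $\theta_0$.* Call a positive semidefinite matrix $\Omega$ of size $n+m$ *admissible* if $\Omega_{xx}\succeq gI$ and
$$|q-\theta_0^\top p'|_{W^{-1}}^2+p'^\top(\Omega_{xx}-gI)p'\ge q^\top\Omega q\qquad\forall q,p'. \tag{22}$$
Admissible matrices form a convex set. We construct two of them.

First, let $\Omega_1=(W+\theta_0^\top Z_+^{-1}\theta_0)^{-1}\succ0$. The minimum over $p'$ of $|q-\theta_0^\top p'|_{W^{-1}}^2+|p'|_{Z_+}^2$ is $q^\top\Omega_1q$. By (11), $(\Omega_1)_{xx}=Z_++gI$, so $\Omega_1$ is admissible.

Second, apply Lemma 1 to the plant $[\theta_0E_K\ \ 0]$ with state weight $Q_K=E_K^\top WE_K$. Its optimal level is $J(K;\theta_0)=g^{-1/2}$. Hence there is $X_0\succeq gI$ with
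$$|p-E_K^\top\theta_0^\top p'|^2_{Q_K^{-1}}+p'^\top(X_0-gI)p'\ge|p|_{X_0}^2 .$$
Take $p=E_K^\top q$ and use $W^{-1}\succeq E_KQ_K^{-1}E_K^\top$. This shows that $\Omega_0=E_KX_0E_K^\top$ is admissible.

For $0<\beta<1$, set
$$\Omega_\beta=(1-\beta)\Omega_0+\beta\Omega_1,\qquad X_\beta=(\Omega_\beta)_{xx},\qquad K_\beta=(\Omega_\beta)_{ux}X_\beta^{-1}=K+O(\beta).$$
Since $\Omega_\beta\succeq c\beta I$, taking a Schur complement gives
$$\Omega_\beta\succeq E_{K_\beta}X_\beta E_{K_\beta}^\top+\operatorname{diag}(0,c\beta I).$$

Let $D=[\xi\ 0\ \cdots\ 0]\in\mathbb R^{n\times m}$ and $\theta'=\theta_0+\varepsilon DK_\beta^\perp$. In (22) for $\Omega_\beta$, take
$$q=\begin{bmatrix}p\\0\end{bmatrix}-\varepsilon(K_\beta^\perp)^\top D^\top p' .$$
Then $E_{K_\beta}^\top q=p$, and the last $m$ components of $q$ are $-\varepsilon D^\top p'$. Hence
$$\psi_{\theta'}(p,p')+p'^\top(X_\beta-gI)p'\ge|p|_{X_\beta}^2+c\beta\varepsilon^2(\xi^\top p')^2 .$$
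Sum this along the sequences $p^j$ and use (21). For all small $\varepsilon$ of either sign,
$$g^*(\theta_0+\varepsilon DK_\beta^\perp)\ge g+c\beta\varepsilon^2,$$
with $c$ independent of $\beta$. Consequently
$$\nabla^2g^*(\theta_0)[DK_\beta^\perp,DK_\beta^\perp]\ge2c\beta. \tag{23}$$

If $\Gamma_K$ had zero derivative at $\theta_0$, then $DK^\perp$ would lie in the kernel of this Hessian. Since $DK_\beta^\perp=DK^\perp+O(\beta)$, the left side of (23) would be $O(\beta^2)$. This is impossible for small $\beta$.

*Step 4: compactness.* The sublevel sets of $J(\cdot;\theta_0)$ are bounded by (15). They are closed because the closed-loop resolvents are uniformly bounded on $|z|\ge1$. In particular, the set $\mathcal K$ of optimal gains is compact.

By Step 3 and a finite cover, there are a neighborhood $\mathcal K'$ of $\mathcal K$, a ball $\mathcal U$ and $c>0$ with the following property. For each $K\in\mathcal K'$, some entry of $\Gamma_K$ has derivative at least $c$ throughout $\mathcal U$ in some fixed unit direction. By (20), that entry is at most $Cs$ in absolute value wherever the gap is at most $s^2$. This gives the diameter bound.

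For $K\notin\mathcal K'$, the set in the lemma is empty once $\mathcal U$ and $s_0$ are small. This follows from (15) and the compactness of the sublevel sets. ∎

### A.6 Proof of Theorem 2

Estimates below hold almost surely for large $t$, unless stated otherwise.

*Step 1: polynomial growth.* We have $|w_t|+|\nu_t|=O(\sqrt{\log t})$ and $\|K_t\|=O(\log t)$. If the safeguard is off at a time $t\ge2$, then $|x_{t-1}|\le t$, so $|x_{t+1}|=O(t\log^2t)$. At all other times the stabilizing gain $K^{\rm s}$ acts. Hence $|x_t|=O(t\log^2t)$ and $\|V_t\|+\|\bar V_t\|=O(t^4)$.

*Step 2: excitation.* At a probing step,
$$\Sigma_t=\begin{bmatrix}I&0\\K_t&I\end{bmatrix}\begin{bmatrix}I&0\\K_t&I\end{bmatrix}^\top\succeq(1+\|K_t\|)^{-2}I. \tag{24}$$
So whenever $\lambda_{\min}(\bar V_t)<\sqrt t$, this eigenvalue increases by at least $c/\log^2t$. That dominates the increment of $\sqrt t$. In both modes, therefore, $\lambda_{\min}(\bar V_t)\ge\sqrt t-1$ eventually.

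Let $\mathcal G_k$ be generated by $(\varphi_j)_{j<k}$ and $(\Xi_j)_{j\le k}$. Both $K_k$ and $\sigma_k$ are $\mathcal G_k$-measurable. Given $\mathcal G_k$, the vector $\varphi_k$ is Gaussian with covariance $\Sigma_k$. For $k\le t$,
$$\|\Sigma_k\|\le\kappa_t:=2+\max\{\|K^{\rm s}\|,\log t\}^2 .$$
For a unit vector $v$ it follows that
$$\mathbb E\big[e^{-(v^\top\varphi_k)^2/\kappa_t}\mid\mathcal G_k\big]\le(1+2v^\top\Sigma_kv/\kappa_t)^{-1/2}\le e^{-v^\top\Sigma_kv/(2\kappa_t)} .$$
The resulting supermartingale gives, for every $b>0$,
$$\mathbb P\big(v^\top V_tv\le\tfrac12v^\top\bar V_tv-b\kappa_t\log t\big)\le t^{-b}.$$
Take a union bound over a $t^{-5}$-net of the sphere, with $b$ large. Borel–Cantelli and Step 1 then give
$$V_t\succeq\tfrac12\bar V_t-O(\log^3t)I\succeq\tfrac14\bar V_t .$$

*Step 3: estimation.* Put $S_t=\sum_{k<t}w_k\varphi_k^\top$, so that $\hat\theta_t-\theta=(S_t-\theta)V_t^{-1}$. By [17, Theorem 1], each row $s_t^\top$ of $S_t$ satisfies
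$$|s_t|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta)\quad\text{for all }t$$
with probability at least $1-\delta$. With Steps 1 and 2 this yields
$$\|(\hat\theta_t-\theta)\bar V_t^{1/2}\|^2=O(\log t),\qquad \|\hat\theta_t-\theta\|^2=O(t^{-1/2}\log t). \tag{25}$$

*Step 4: stability.* By (25), eventually $\hat\theta_\tau\in\Theta$ and $\gamma^*(\hat\theta_\tau)$ is bounded. The gains $K(\hat\theta_\tau;\Xi_t)$ are then bounded by (15), so only the state test can trigger the safeguard.

By (4) with $w=0$, each of these gains makes the estimated closed loop a contraction, with a uniform factor below one, in the norm defined by $X(\hat\theta_\tau)^{-1}$. These norms are uniformly equivalent by Lemma 1. Since $\hat\theta_\tau\to\theta$, the true closed loop is eventually a uniform contraction in the same norm. The gain $K^{\rm s}$ gives a contraction in one fixed norm.

The relevant norm changes only when $\tau$ changes or the safeguard switches. Changes of $\tau$ become arbitrarily far apart, and a safeguard period starting at $t$ lasts at least until $2(t-1)$. Every sufficiently late window of fixed length $\ell$ therefore contains at most three changes. Its transition matrix has norm at most $C\rho^\ell$, with $\rho<1$ and $C$ independent of $\ell$.

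Taking $\ell$ large proves uniform exponential stability from some time on. It follows that $|x_t|=O(\sqrt{\log t})$, so the safeguard eventually stays off. Also
$$\sum_{k<t}|\varphi_k|^2\le C\Big(1+\sum_{1\le k<t}\big(|w_k|^2+|\nu_k|^2\big)\Big)=O(t),$$
so $\mathcal B$ occurs.

*Step 5: the general bound in (b).* With bounded gains, (24) shows that each probe raises $\lambda_{\min}(\bar V_t)$ by a fixed amount. Up to time $T$, probes occur only while this eigenvalue is below $\sqrt T$. There are thus $O(\sqrt T)$ probes, with total energy $O(\sqrt T\log T)$.

By (6) and (25),
$$\operatorname{gap}(K_t;\theta)\le C\sqrt{\log t\cdot\operatorname{tr}(\bar V_\tau^{-1}\Sigma_t)}+Ct^{-1/2}\log t .$$
We have $t+1-\tau=O(\sqrt\tau)$, bounded $\Sigma_k$, and $\lambda_{\min}(\bar V_\tau)\ge\sqrt\tau-1$. Hence $\bar V_{t+1}\preceq C\bar V_\tau$. Concavity of $\log\det$ gives
$$\operatorname{tr}(\bar V_\tau^{-1}\Sigma_t)\le C\operatorname{tr}(\bar V_{t+1}^{-1}\Sigma_t)\le C(\log\det\bar V_{t+1}-\log\det\bar V_t).$$
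These traces sum to $O(\log T)$. Cauchy–Schwarz now gives $\operatorname{Reg}_T^+=O(\sqrt T\log T)$.

*Step 6: linear growth of information.* In the persistent mode, (24) gives $\bar V_t\succeq ctI$.

In the economical mode, let $\theta\in\Theta_{\rm reg}$ and $n\ge3$. Then $K_t-K(\theta;\Xi_t)\to0$. By Lemma 2,
$$\mathbb E\big[E_{K(\theta;\Xi_t)}E_{K(\theta;\Xi_t)}^\top\big]=E_{K_c}E_{K_c}^\top+\operatorname{diag}\Big(0,\frac{\operatorname{tr}N}{4mn}L\Big)\succ0 .$$
The strong law again gives $\bar V_t\succeq ctI$. In particular, probing stops. In both cases,
$$\|\hat\theta_t-\theta\|\le C(1+\|S_t\|)/t. \tag{26}$$

*Step 7: the remaining rates.* Define the martingale $S_t^M$ by replacing $\varphi_k$ in $S_t$ with
$$\varphi_k\,\mathbf 1\Big\{\sum_{j\le k}|\varphi_j|^2\le M(k+1)\Big\}.$$
The squared norms of the first $t$ truncated regressors always sum to at most $Mt$. Also $S^M=S$ on $\mathcal B_M$, and $\mathbb P(\mathcal B_M)\to1$ as $M\to\infty$.

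We have $\mathbb E\|S_t^M\|^2\le nMt$. Together with (26), this gives
$$\|\hat\theta_t-\theta\|=O_p(t^{-1/2}),\qquad \sum_{t\le T}\|\hat\theta_{\tau(t)}-\theta\|=O_p(\sqrt T).$$
Theorem 1 now yields all the $O_p$ statements.

For the logarithmic bounds, put
$$\zeta_i=2^{-i/2}\max_{2^{i-1}\le s\le2^i}\|S_s^M-S_{2^{i-1}}^M\| .$$
By the Burkholder–Davis–Gundy inequality, the conditional fourth moment of $\zeta_i$, given the past at time $2^{i-1}$, is at most $CM^2$. The martingale strong law gives $\sum_{i\le r}\zeta_i^2=O(r)$. Furthermore,
$$2^{-i/2}\max_{s\le2^i}\|S_s^M\|\le2^{-i/2}\|S_1^M\|+\sum_{j=1}^i2^{-(i-j)/2}\zeta_j .$$
Young's convolution inequality therefore gives $\sum_{i\le r}2^{-i}\max_{s\le2^i}\|S_s^M\|^2=O(r)$. Summing the square of (26) over dyadic blocks, we obtain
$$\sum_{t\le T}\|\hat\theta_{\tau(t)}-\theta\|^2=O(\log T)$$
almost surely. Theorem 1(b) completes the proof. ∎

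### A.7 Proof of Theorem 3

(b) Take a cube centered at $\theta_0$ inside the ball of Lemma 3, and let $\delta_0=\min\{s_0,1\}$. For a given $t$, divide the cube into $\lceil\sqrt t\rceil^d$ congruent cells. Their side is of order $t^{-1/2}$. Define
$$\mathcal A_t(\theta)=\{\operatorname{gap}(K_t;\theta)\le(\delta/\sqrt t)^\alpha\}.$$
By Lemma 3 and Fubini's theorem, any one value of $K_t$ satisfies this inequality on at most a fraction $C\delta$ of any cell.

Let $\theta_c$ be the center of the cell containing $\theta$, and put $\Delta=\theta-\theta_c$. On the seed and the data up to time $t$, the likelihood ratio of $\theta$ to $\theta_c$ is
$$\Lambda=\exp\sum_{k<t}\Big((x_{k+1}-\theta_c\varphi_k)^\top\Delta\varphi_k-\tfrac12|\Delta\varphi_k|^2\Big).$$
Its square is the likelihood ratio for $\theta_c+2\Delta$, multiplied by $\exp\sum_{k<t}|\Delta\varphi_k|^2$. Therefore
$$\mathbb E_{\theta_c}\Big[\Lambda^2\,\mathbf 1\Big\{\sum_{k<t}|\varphi_k|^2\le Mt\Big\}\Big]\le e^{\|\Delta\|^2Mt}\le e^{CM}.$$
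By Cauchy–Schwarz,
$$\mathbb P_\theta(\mathcal A_t(\theta)\cap\mathcal B_M)\le e^{CM}\,\mathbb P_{\theta_c}(\mathcal A_t(\theta))^{1/2}.$$
The average of $\mathbb P_{\theta_c}(\mathcal A_t(\theta))$ over $\theta$ in the cell is at most $C\delta$. Jensen's inequality and averaging over the cells give (7).

Let $s_T=\sum_{t\le T}t^{-\alpha/2}$. We have
$$\operatorname{Reg}_T\ge\delta^\alpha\sum_{t\le T}t^{-\alpha/2}(1-\mathbf 1_{\mathcal A_t}).$$
The event in (8) thus forces $\sum_{t\le T}t^{-\alpha/2}\mathbf 1_{\mathcal A_t\cap\mathcal B_M}\ge s_T/2$. Markov's inequality and (7) give (8).

(a) By (8) and Fatou's lemma,
$$\mathbb P(\operatorname{Reg}_T/s_T\to0,\ \mathcal B_M)\le2C_M\sqrt\delta .$$
Let $\delta\to0$, take the union over integer $M$, and apply Fubini's theorem. This proves the claim for almost every plant in the cube, since $s_T$ has order $\sqrt T$ for $\alpha=1$ and $\log T$ for $\alpha=2$. Countably many such cubes cover $\Theta_>\cup\Theta_{\rm reg}$, which has full measure in $\Theta$. ∎

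### A.8 Proof of Corollary 1

By Lemma 2, $L\succ0$ and $N\ne0$, so (5) contains distinct optimal gains. For each such gain $K$, (4) gives the non-strict bounded real inequality. It makes $(\gamma^*X,\gamma^*KX,\gamma^*)$ an optimal solution of the program in [1]. Primal and dual nondegeneracy imply uniqueness of the optimal solution [20], so they cannot both hold. The set $\Theta_{\rm reg}$ is nonempty by Proposition 1(b) and Lemma 2. ∎

### A.9 Proof of Proposition 1

(a) Sequences supported at $k=0$ in (13) give $g^*\le\lambda_{\min}(Q^{-1})$. By (2), $g_{\rm nc}\ge\lambda_{\min}(G)$. If $\sigma_{\min}(A)>2$, then also
$$g_{\rm nc}\ge\lambda_{\min}(Q^{-1})(\sigma_{\min}(A)-1)^2>\lambda_{\min}(Q^{-1}).$$
Either hypothesis thus gives $g_{\rm nc}>g^*$.

(b) Extend a one-sided sequence $p$ by $p_{-j}=(A^\top)^jp_0$. The extension is square summable, and (14) becomes
$$\|\mathcal C_\theta p\|^2+\sum_{j\ge0}|p_{-j}|_G^2\ge g_{\rm nc}\sum_{k\ge0}|p_k|^2+g_{\rm nc}\sum_{j\ge0}|p_{-j}|^2_{AA^\top}.$$
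If $G\preceq g_{\rm nc}AA^\top$, then (13) gives $g^*\ge g_{\rm nc}$, so $\theta\in\Theta_=$. For invertible Schur stable $A$, the hypothesis holds strictly at $B=0$, and hence nearby. ∎

## References

[1] H. Wang, F. Zhao, and F. Dörfler, "A data-enabled primal-dual approach for policy learning with SDP formulations," arXiv:2607.00644, 2026.

[2] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[3] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[4] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[5] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[6] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

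[7] S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, "On the sample complexity of the linear quadratic regulator," arXiv:1710.01688, 2017.

[8] R. Boczar, N. Matni, and B. Recht, "Finite-data performance guarantees for the output-feedback control of an unknown system," arXiv:1803.09186, 2018.

[9] S. Wang, W. Sun, and A. A. Malikopoulos, "An online learning approach for two-player zero-sum linear quadratic games," arXiv:2604.02619, 2026.

[10] E. A. Jonckheere and M. S. Verma, "A spectral characterization of $H^\infty$-optimal feedback performance and its efficient computation," *Systems & Control Letters*, vol. 8, 1986.

[11] B. Hassibi and T. Kailath, "On optimal solutions to two-block $H^\infty$ problems," *American Control Conference*, 1998.

[12] C. Bergeling, R. Pates, and A. Rantzer, "H-infinity optimal control for systems with a bottleneck frequency," *IEEE Transactions on Automatic Control*, vol. 66, 2021.

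[13] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *International Journal of Robust and Nonlinear Control*, vol. 4, 1994.

[14] T. Iwasaki and R. E. Skelton, "All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas," *Automatica*, vol. 30, 1994.

[15] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Advances in Applied Mathematics*, vol. 7, 1986.

[16] Y. Jedra and A. Proutiere, "Minimal expected regret in linear quadratic control," *AISTATS*, 2022.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[18] R. R. Bahadur, "On Fisher's bound for asymptotic variances," *Annals of Mathematical Statistics*, vol. 35, 1964.

[19] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Transactions on Information Theory*, vol. 30, 1984.

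[20] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Mathematical Programming*, vol. 77, 1997.

[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[22] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, 1996.
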